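\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MA}{\mathcal{MA}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Truncated Autocovariance Varieties and\\ Identifiability from Small Windows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

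\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether a moving average random field can be identified through a window smaller than its filter, so that its longest lags are never observed. For rectangular windows in $\ZZ^2$ we give a complete answer. The visible autocovariances always trace out a variety of the expected dimension, and they determine generic coefficients up to sign and reversal if and only if they outnumber them. In particular, an $n\times n$ window identifies an $m\times m$ filter exactly when $n^2+(n-1)^2>m^2$, so about half the area of the filter suffices. In every dimension $d>1$, we also show that a generic filter with $M$ coefficients remains identifiable after any $\lfloor M/2\rfloor-2$ autocovariances are deleted.
\end{abstract}

\section{Introduction}

Moving average random fields are a basic model for spatial data with a finite range of dependence, and their estimation has a long history in image processing (cf.\ \cite{FF}). For a vector $q=(q_1,\dots,q_d)$ of positive integers, an $MA(q)$ \emph{random field} has the form
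\[
Y_t=\sum_{0\le k\le q}a_kZ_{t-k},\qquad t\in\ZZ^d,
\]
where $Z$ is a white noise of variance one. Its filter consists of $M=\prod_i(q_i+1)$ real coefficients, and its autocovariances $\gamma(t)=\sum_k a_ka_{k+t}$ vanish unless $-q\le t\le q$.

Am\'endola and Pham \cite{AP} introduced the autocovariance variety $\MA_q$ parametrized by these quadrics. They showed that it has dimension $M-1$ and that, for $d>1$, the function $\gamma$ determines a generic filter up to sign and the reversal $a_k\mapsto a_{q-k}$. The latter statement is also the uniqueness theorem of multidimensional phase retrieval (cf.\ \cite{Hayes} and the survey \cite{BE2}). Its proof factors the generating function of $\gamma$, and so it needs every lag. The subsequent study \cite{AR} treats likelihood equations for $d=1$.

Here we ask \emph{how small a window of sites still identifies the field}. The covariance matrix of $(Y_s)_{0\le s\le p}$ contains $\gamma(t)$ only for $-p\le t\le p$. When $d=1$, any window with $p<q$ leaves infinitely many solutions. When $d=2$, a large filter has almost twice as many autocovariances as coefficients, and the short lags might determine the long ones.

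\begin{example}\label{ex:intro}
Let $q=(5,5)$. There are $36$ coefficients and, up to $\gamma(t)=\gamma(-t)$, there are $61$ autocovariances. A window of $5\times5$ sites shows $41$ of them. By Theorem~\ref{thm:main}, these determine a generic filter up to sign and reversal. They therefore also determine the $20$ invisible values, such as $\gamma(5,5)=a_{00}a_{55}$.

Counting equations does not suffice for arbitrary sets of lags. For $q=(4,4)$ there are $25$ coefficients and $28$ autocovariances with $\max_i|t_i|\ge3$, yet none of these involves $a_{22}$.
\end{example}

Restricting to a window projects $\MA_q$ onto some of its coordinates. A \emph{general} projection to $\PP^M$ is birational onto its image, but this one is special. For instance, it has base points: if $p_1<q_1$, all visible autocovariances of the complex filter $1+\sqrt{-1}\,x_1^{q_1}$ vanish. We prove that for rectangular windows in the plane the parameter count nevertheless gives the right answer, without exceptions. A criterion of the same shape was conjectured by Bendory and Edidin \cite{BE1} for a different problem, the recovery of a sparse signal from its full periodic autocorrelation. We know of no earlier result on the question considered here.

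In Section~2 we define truncated autocovariance varieties and derive two criteria for identifiability, using ideas from rigidity theory. Section~3 contains the main result, Theorem~\ref{thm:main}, which we prove by perturbing a product of two moving average processes. In Section~4 we allow arbitrary missing lags and additive noise in any dimension $d>1$. Section~5 draws a consequence for least squares estimation.

Our notation is as follows. We write $[r,s]$ for the set of lattice points $t$ with $r\le t\le s$ in every coordinate. For Laurent polynomials $f=\sum f_tx^t$ and $g=\sum g_tx^t$ we put $f^*(x)=f(x^{-1})$ and $\langle f,g\rangle=\sum f_tg_t$, with no complex conjugation. Vector spaces are complex unless stated otherwise. A property is \emph{generic} if it holds on a nonempty Zariski open set. For filters, it then holds for Lebesgue almost all real coefficients.

\section{Truncated Autocovariance Varieties}

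We identify a filter with the polynomial $\theta=\sum a_kx^k$ in $V=\spn\{x^k:k\in[0,q]\}$, so that $\theta\theta^*=\sum\gamma(t)x^t$. Its reversal is $\tilde\theta=x^q\theta^*$. The $\pm1$ eigenspaces $V^+$ and $V^-$ of reversal have dimensions $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. We always write $\theta=u+v$ with $u\in V^+$ and $v\in V^-$. Then
\begin{equation}\label{eq:uv}
\theta\theta^*=x^{-q}(u^2-v^2)=uu^*+vv^*.
\end{equation}

For $p\in[0,q]$, let $L_p=\spn\{x^t:t\in[-p,p]\}$ and $L_p^\pm=\{\lambda\in L_p:\lambda^*=\pm\lambda\}$. A subspace $\Lambda\subseteq L_q^+$ of dimension $\ell$ specifies which linear combinations of autocovariances are observed. They are recorded by the map to the dual space
\[
\Gamma_\Lambda:V\to\Lambda^\vee,\qquad \Gamma_\Lambda(\theta)(\lambda)=\langle\lambda,\theta\theta^*\rangle=\sum_t\lambda_t\gamma(t).
\]
The window $[0,p]$ corresponds to $\Lambda=L_p^+$.

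\begin{definition}
The \emph{truncated autocovariance variety} $\MA_{q,p}\subseteq\PP^{\ell-1}$ is the closure of the projectivized image of $\Gamma_\Lambda$ for $\Lambda=L_p^+$. A subspace $\Lambda$ \emph{identifies} $MA(q)$ if the fiber of $\Gamma_\Lambda$ through a generic $\theta$ equals $\{\pm\theta,\pm\tilde\theta\}$.
\end{definition}

For $\lambda\in L_q$, let $T_\lambda:V\to V$ be the Toeplitz operator that multiplies by $\lambda$ and discards all monomials outside $[0,q]$. Its transpose is $T_{\lambda^*}$, and the reversal of $T_\lambda\theta$ is $T_{\lambda^*}\tilde\theta$. For $\lambda\in\Lambda$ and $\xi\in V$ we have
\[
\langle\lambda,\xi\theta^*+\theta\xi^*\rangle=2\langle T_\lambda\theta,\xi\rangle .
\]
Up to the factor $2$, the transposed Jacobian of $\Gamma_\Lambda$ at $\theta$ is therefore
\[
J_\theta:\Lambda\to V,\qquad\lambda\mapsto T_\lambda\theta .
\]
We put
\[
S_\theta=\ker J_\theta,\qquad E_\theta=(\im J_\theta)^\perp,\qquad \cN_\theta=\bigcap_{\lambda\in S_\theta}\ker T_\lambda .
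\]
As in rigidity theory, we call the elements of $S_\theta$ \emph{stresses} and those of $E_\theta$ \emph{flexes}. The first lemma transfers Connelly's stress criterion \cite{Con} to our setting.

\begin{lemma}\label{lem:stress}
Suppose that for generic $\theta$ we have $\dim\cN_\theta\le2$ and the vectors $\Gamma_\Lambda(u),\Gamma_\Lambda(v)$ are linearly independent. Then $\Lambda$ identifies $MA(q)$. The independence condition holds if $J_\theta$ is generically surjective.
\end{lemma}

\begin{proof}
For generic $\theta$, the point $\Gamma_\Lambda(\theta)$ is a smooth point of the closure of the image, with tangent space the annihilator of $S_\theta$. The Jacobian at any $\theta'$ in the same fiber maps into this tangent space. Hence $T_\lambda\theta'=0$ for all $\lambda\in S_\theta$, that is, the fiber lies in $\cN_\theta$. As the fiber contains $\theta$ and $\tilde\theta$, we get $\cN_\theta=\spn\{u,v\}$. By \eqref{eq:uv},
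\[
\Gamma_\Lambda(\alpha u+\beta v)=\alpha^2\Gamma_\Lambda(u)+\beta^2\Gamma_\Lambda(v),
\]
so the fiber is given by $\alpha^2=\beta^2=1$. For the last claim, note that the Jacobian at $\theta$ is then injective and sends $u,v$ to $2\Gamma_\Lambda(u),2\Gamma_\Lambda(v)$.
\end{proof}

The second lemma lets us check these conditions at a special filter, even if the Jacobian drops rank there. Its dimension count is a variant of the one for $1$-generic matrices (cf.\ \cite{Eis}). For subspaces $S\subseteq\Lambda$ and $E\subseteq V$, define
\[
\cZ(S,E)=\{(\lambda,\xi)\in(S\setminus0)\times(E\setminus0):T_\lambda\xi=0\}.
\]
The empty set has dimension $-\infty$.

\begin{lemma}\label{lem:perturb}
Let $\theta_0\in V$ have stress space $S$ and flex space $E$, of dimensions $s$ and $e$. If $\dim\cZ(S,E)<\max(s,e)$, then $J_\theta$ has rank $\min(\ell,M)$ for generic $\theta$. If moreover $\ell>M$ and $\dim\ker T_\lambda\le2$ for some $\lambda\in S$, then $\Lambda$ identifies $MA(q)$.
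\end{lemma}

\begin{proof}
Note that $s-e=\ell-M$. For $\eta\in V$ define $R_\eta:S\to E^\vee$ by $\lambda\mapsto\langle T_\lambda\eta,\cdot\,\rangle$, and consider
\[
I=\{(\lambda,\eta)\in(S\setminus0)\times V:R_\eta\lambda=0\}.
\]
The fiber of $I$ over $\lambda$ is $(T_\lambda E)^\perp$. It has dimension $M-e+r$ on the locus $S^{(r)}\subseteq S\setminus0$ where $T_\lambda|_E$ has an $r$-dimensional kernel. For $r\ge1$ we have $\dim S^{(r)}+r\le\dim\cZ(S,E)$, so the part of $I$ over $S^{(r)}$ has dimension less than $\max(s,e)+M-e$. The part over $S^{(0)}$ is empty or irreducible of dimension $s+M-e$.

If $s\le e$, then $\dim I\le M$. Nonempty fibers of $I\to V$ have positive dimension, so we can choose $\eta$ with $R_\eta$ injective.

If $s>e$, then $I$ surjects onto $V$ and onto $S\setminus0$. It is cut out by $e$ equations, so each component has dimension at least $s+M-e$. Hence $I$ is irreducible of this dimension. We choose a generic point $(\lambda,\eta)\in I$. Then $\dim\ker R_\eta=s-e$, and $T_\lambda$ has the largest rank occurring in $S$.

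In both cases put $\theta_\tau=\theta_0+\tau\eta$. For small $\tau\neq0$ the spaces $S_{\theta_\tau}$ have constant dimension, and they tend to a subspace $S'\subseteq S$ as $\tau\to0$. For $\lambda_\tau\in S_{\theta_\tau}$ and $\xi\in E$,
\[
0=\tau^{-1}\langle T_{\lambda_\tau}\theta_\tau,\xi\rangle=\langle T_{\lambda_\tau}\eta,\xi\rangle .
\]
Thus $S'\subseteq\ker R_\eta$. Equality holds because $\dim S'\ge\max(0,\ell-M)=\dim\ker R_\eta$. So $J_{\theta_\tau}$ has maximal rank.

Under the additional hypotheses, the chosen $\lambda\in S'$ satisfies $\dim\ker T_\lambda\le2$, and so do nearby stresses of $\theta_\tau$. The stress spaces form a vector bundle over the open set where $J_\theta$ is surjective. Hence a generic $\theta$ has such a stress, and Lemma~\ref{lem:stress} applies.
\end{proof}

\section{Identifiability from Windows}

We will apply Lemma~\ref{lem:perturb} to a product of two filters in one variable, so we study these first.

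\subsection{Moving average processes}

Let $d=1$ and $L=L_p$. We put
\[
b=q-p,\qquad c=2p-q,
\]
so that $q=2b+c$, and we assume $c\ge1$. Call $\phi\in V$ \emph{regular} if the map $\kappa\mapsto T_\kappa\phi$ is injective on $L^+$ and on $L^-$, and maps $L$ onto $V$. The injectivity holds for $\phi=1$ and the surjectivity for $\phi=x^p$, so a generic $\phi$ is regular. For regular $\phi$ define
\[
K=\{\kappa\in L:T_\kappa\phi=0\},\qquad A^\pm=\{T_\kappa\phi:\kappa\in L^\pm\},\qquad C^\pm=(A^\pm)^\perp\subseteq V.
\]
Then $\dim K=c$, $\dim C^+=b$ and $\dim C^-=b+1$. Since $A^++A^-=V$, we have $C^+\cap C^-=0$ and $\dim(A^+\cap A^-)=c$. If $\kappa=\kappa^++\kappa^-\in K$ with $\kappa^\pm\in L^\pm$, then $T_{\kappa^*}\phi=2T_{\kappa^+}\phi=-2T_{\kappa^-}\phi$. So $\kappa\mapsto T_{\kappa^*}\phi$ is an isomorphism from $K$ to $A^+\cap A^-$. It follows that $K\cap K^*=0$ and
\begin{equation}\label{eq:F}
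F:=C^+\oplus C^-=\{\xi\in V:\langle T_{\kappa^*}\phi,\xi\rangle=0\text{ for all }\kappa\in K\}.
\end{equation}

These spaces can be followed explicitly along a path to white noise.

\begin{lemma}\label{lem:geom}
For small $\eps\ne0$ the polynomial $\psi_\eps=\sum_{j=0}^q\eps^jx^j$ is regular, and its space $K$ has the basis
\[
\kappa^{(t)}=x^{-t}-\eps^t+\eps^{q+1}x^{q+1-t},\qquad b<t\le p.
\]
As $\eps\to0$,
\[
K\to\spn\{x^{-t}:b<t\le p\},\quad C^+\to\spn\{x^j:p<j\le q\},\quad C^-\to\CC\oplus\spn\{x^j:p<j\le q\}.
\]
\end{lemma}

\begin{proof}
Injectivity on $L^\pm$ holds at $\eps=0$ and hence nearby. So $A^+$ and $A^-$ tend to $\spn\{1,\dots,x^p\}$ and $\spn\{x,\dots,x^p\}$, which gives the limits of $C^\pm$.

For $0\le j\le q$, exactly one of the two outer terms of $\kappa^{(t)}$ contributes to the coefficient of $x^j$ in $\kappa^{(t)}\psi_\eps$. It contributes $\eps^{j+t}$, which the middle term cancels. Thus $\kappa^{(t)}\in K$.

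Conversely, let $\kappa\in K$. From $(1-\eps x)\psi_\eps=1-\eps^{q+1}x^{q+1}$ we obtain $\kappa_{q+1-t}=\eps^{q+1}\kappa_{-t}$ for $1\le t\le q$. In particular $\kappa_{-t}=0$ for $1\le t\le b$, and $\kappa-\sum_{b<t\le p}\kappa_{-t}\kappa^{(t)}$ is a constant. This constant lies in $K$, so it is zero. Therefore $\dim K=c$, which is equivalent to surjectivity.
\end{proof}

\begin{lemma}\label{lem:nonsing}
Let $\phi$ be generic.
\begin{enumerate}
\item[(a)] $T_\kappa\xi\ne0$ for all nonzero $\kappa\in K$ and all nonzero $\xi\in C^+$.
\item[(b)] $\ker T_\kappa=\CC\phi$ for generic $\kappa\in K$.
\item[(c)] $T_{\kappa^*}\xi\neq0$ for all nonzero $\kappa\in K$ and all nonzero $\xi\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is an open condition on the pair of subspaces $(K,C^+)$. It holds for the limits in Lemma~\ref{lem:geom}, because there no monomial is discarded and $T_\kappa\xi=\kappa\xi$.

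(b) We use the classical description of Toeplitz kernels by common divisors (cf.\ \cite{HR}). Let $P_m$ denote the polynomials of degree at most $m$, and let $O\subseteq P_{2q}$ be spanned by the $2b$ monomials $x^j$ with $j<b$ or $j>2q-b$. Write $\kappa[f]$ for the coefficient of $x^q$ in $\kappa f$. This identifies $L$ with the space of functionals on $P_{2q}$ that vanish on $O$. Since
\begin{equation}\label{eq:hankel}
\langle T_\kappa w,\eta\rangle=\kappa[w\tilde\eta]\qquad\text{for }w,\eta\in V,
\end{equation}
we have $T_\kappa w=0$ if and only if $\kappa$ vanishes on $wP_q$. In particular, $K$ is the annihilator of $\phi P_q+O$.

Suppose that $0\ne\kappa\in K$ and $0\neq w\in\ker T_\kappa$, and let $g=\gcd(\phi,w)$ have degree $m$. As $\deg\phi=q$, the map $P_q^2\to P_{2q}$, $(f_1,f_2)\mapsto\phi f_1+wf_2$, has a kernel of dimension $m+1$. Its image is therefore all of $gP_{2q-m}$. So $\kappa$ annihilates $gP_{2q-m}+O$. A generic $\phi$ has distinct roots, any $2b$ of which impose independent conditions on $O$. Hence the annihilator of $gP_{2q-m}+O$ has dimension $\max(0,m-2b)$. This shows that
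\begin{equation}\label{eq:gcd}
\deg\gcd(\phi,w)\ge2b+1 .
\end{equation}
If $w\notin\CC\phi$, then $m<q$, and $\kappa$ lies in one of finitely many subspaces of dimension less than $c$. This proves (b).

(c) Suppose that $T_{\kappa^*}\xi=0$ with $0\neq\kappa\in K$ and $0\ne\xi\in F$. Then $T_\kappa\tilde\xi=0$, so \eqref{eq:gcd} applies to $w=\tilde\xi$. After numbering the roots $z_1,\dots,z_q$ of $\phi$ suitably, we obtain
\[
\xi\tilde\phi\in G_zP_{c-1},\qquad\text{where}\quad G_z=\prod_{i=1}^{2b+1}(1-z_ix)\prod_{i=1}^q(1-z_ix).
\]
On the other hand, \eqref{eq:F} and \eqref{eq:hankel} show that $K$ annihilates $\xi\tilde\phi$, so $\xi\tilde\phi\in\phi P_q+O$. Consequently the map
\begin{equation}\label{eq:eval}
P_{c-1}\oplus O\to\CC^q,\qquad(h,o)\mapsto\big((G_zh+o)(z_i)\big)_{i=1,\dots,q},
\end{equation}
has a nonzero kernel. Its determinant is a polynomial in $z$. If this polynomial is not identically zero, it is nonzero at every ordering of the roots of a generic $\phi$, and we have a contradiction.

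Take $z=\eps\zeta$ with distinct positive $\zeta_1,\dots,\zeta_q$. By Descartes' rule of signs, a nonzero element of $O$ has fewer than $2b$ positive roots, so it is not a multiple of $G_\zeta$. Hence $H=G_\zeta P_{c-1}+O$ has dimension $q$. We have $G_z(x)=G_\zeta(\eps x)$, and both $P_{c-1}$ and $O$ are invariant under scaling $x$. So \eqref{eq:eval} is equivalent to evaluation of $H$ at the points $\eps^2\zeta_i$. Choose a basis of $H$ whose lowest terms are distinct monomials $x^{n_1},\dots,x^{n_q}$. In this basis the determinant is
\[
\eps^{2(n_1+\dots+n_q)}\big(\det(\zeta_i^{n_j})+o(1)\big)\qquad\text{as }\eps\to0,
\]
and $\det(\zeta_i^{n_j})\ne0$, again by Descartes' rule.
\end{proof}

The pairs $(\phi,\kappa)$ with $\phi$ regular and $\kappa\in K$ form a vector bundle, so we may speak of a generic pair.

\begin{lemma}\label{lem:pencil}
Put $\Delta(z)=\det(T_\kappa-zT_{\kappa^*})$ and fix $\mu\in\CC\setminus\{0,1\}$. For a generic pair $(\phi,\kappa)$, the polynomial $\Delta$ has a simple zero at $0$, and $\Delta(\mu)\neq0$.
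\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nonsing}(b), the kernels of $T_\kappa$ and of its transpose are spanned by $\phi$ and $\tilde\phi$. So $\Delta'(0)$ is a nonzero multiple of $\langle T_{\kappa^*}\phi,\tilde\phi\rangle$. Since $T_{\kappa^*}\tilde\phi=0$, Lemma~\ref{lem:nonsing}(c) gives $\tilde\phi\notin F$. By \eqref{eq:F}, we get $\Delta'(0)\ne0$ for generic $\kappa$.

For the second claim one example is enough. Take $(\psi_\eps,\kappa^{(t)})$ with $t=\lceil q/2\rceil$, which satisfies $b<t\le p$ because $c\ge1$. Modulo $\eps^{q+1}$, the operator $T_\kappa-\mu T_{\kappa^*}$ has symbol $x^{-t}+\delta-\mu x^t$, where $\delta=(\mu-1)\eps^t$. It splits into $t$ blocks according to the residue of the exponent modulo $t$. Each block has size two and determinant $\delta^2+\mu$, except that for even $q$ one block has size three and determinant $\delta(\delta^2+2\mu)$. The lowest term of $\Delta(\mu)$ in $\eps$ is thus $\mu^t$ for odd $q$ and $2\mu^t(\mu-1)\eps^t$ for even $q$.
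\end{proof}

\subsection{Moving average random fields}

Now let $d=2$, with variables $x,y$, and let $\Lambda=L_p^+$. The numbers of visible autocovariances and of coefficients are
\[
\ell=2p_1p_2+p_1+p_2+1,\qquad M=(q_1+1)(q_2+1).
\]
With $b_i=q_i-p_i$ and $c_i=2p_i-q_i$, we have
\begin{equation}\label{eq:count}
\ell-M=c_1c_2-(2b_1b_2+b_1+b_2).
\end{equation}
In the next three lemmas we assume $c_1,c_2\ge1$ and consider $\theta_0=\phi(x)\psi(y)$ with $\phi,\psi$ regular. The subscripts $1$ and $2$ mark the objects of Section~3.1 attached to $\phi$ and $\psi$.

\begin{lemma}\label{lem:spaces}
The stress and flex spaces of $\theta_0$ are
\[
S=\{\nu+\nu^*:\nu\in K_1\otimes K_2^*\},\qquad E=(C_1^+\otimes C_2^-)\oplus(C_1^-\otimes C_2^+).
\]
Their dimensions are $s=c_1c_2$ and $e=2b_1b_2+b_1+b_2$.
\end{lemma}

\begin{proof}
The space $\Lambda$ is the direct sum of $L_{p_1}^+\otimes L_{p_2}^+$ and $L_{p_1}^-\otimes L_{p_2}^-$. The map $J_{\theta_0}$ sends these isomorphically onto $A_1^+\otimes A_2^+$ and $A_1^-\otimes A_2^-$, whose intersection is $(A_1^+\cap A_1^-)\otimes(A_2^+\cap A_2^-)$. This gives $s$, and \eqref{eq:count} gives $e$. The displayed spaces consist of stresses and of flexes, respectively. They have the right dimensions because $K_1\cap K_1^*=0$ and $C_1^+\cap C_1^-=0$.
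\end{proof}

So the Jacobian at $\theta_0$ fails to have maximal rank whenever $p\neq q$. The next lemma is what allows a perturbation to remove the defect.

\begin{lemma}\label{lem:Z}
For generic $\phi$ and $\psi$ we have $\dim\cZ(S,E)<\max(s,e)$.
\end{lemma}

\begin{proof}
The set $\cZ(S,E)$ is the preimage of a closed subset of $\PP S\times\PP E$, so its dimension is upper semicontinuous in the pair $(S,E)$. We may therefore fix a generic $\phi$, take $\psi=\psi_\eps$, and prove the bound for the limits $S^0,E^0$ as $\eps\to0$. By Lemmas~\ref{lem:geom} and~\ref{lem:spaces}, these consist of the elements
\[
\lambda=\sum_{b_2<t\le p_2}(\nu_ty^t+\nu_t^*y^{-t}),\qquad \xi=\xi_0+\sum_{p_2<j\le q_2}\xi_jy^j,
\]
with $\nu_t\in K_1$, $\xi_0\in C_1^+$ and $\xi_j\in F_1$. In the product $\lambda\xi$, the exponents $-t$ and $t+j$ of $y$ lie outside $[0,q_2]$, whereas $t$ and $j-t$ lie inside. Hence
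\begin{equation}\label{eq:pair}
T_\lambda\xi=\sum_t(T_{\nu_t}\xi_0)\,y^t+\sum_{t}\sum_{j>p_2}(T_{\nu_t^*}\xi_j)\,y^{j-t}.
\end{equation}

Let $(\lambda,\xi)\in\cZ(S^0,E^0)$, and let $t_{\min},t_{\max}$ be the extreme indices with $\nu_t\ne0$. If $\xi_0\neq0$, then by Lemma~\ref{lem:nonsing}(a) the first sum in \eqref{eq:pair} is nonzero, with lowest exponent $t_{\min}$. If $\xi_j\ne0$ for some $j>p_2$, and $j_{\min}$ is the least such index, then by Lemma~\ref{lem:nonsing}(c) the second sum is nonzero, with lowest exponent $j_{\min}-t_{\max}$. At least one of these cases occurs. Since the sums cancel, both occur and $t_{\min}+t_{\max}=j_{\min}$. We conclude that $b_1,b_2\ge1$ and
\[
\xi_0\ne0,\qquad t_{\min}\le q_2/2 .
\]

By the first condition, the image of $\cZ(S^0,E^0)$ in $\PP E^0$ misses the linear subspace $\{\xi_0=0\}$ of codimension $b_1$. This image is closed, so it has dimension at most $b_1-1$. By the second condition, for fixed $\xi\neq0$ the linear space $\{\lambda\in S^0:T_\lambda\xi=0\}$ projects injectively to the coordinates $\nu_t$ with $b_2<t\le q_2/2$. Its dimension is thus at most $c_1\lfloor c_2/2\rfloor\le s/2$. Since $e>2b_1$,
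\[
\dim\cZ(S^0,E^0)\le b_1+\frac s2<\frac{e+s}2\le\max(s,e).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:corank}
For generic $\phi$ and $\psi$ there is a stress $\lambda\in S$ with $\dim\ker T_\lambda\le2$.
\end{lemma}

\begin{proof}
Take $\lambda=\kappa(x)\rho^*(y)+\kappa^*(x)\rho(y)$ with $\kappa\in K_1$ and $\rho\in K_2$, so that
\[
T_\lambda=T_\kappa\otimes T_{\rho^*}+T_{\kappa^*}\otimes T_\rho .
\]
Let $\Delta_1,\Delta_2$ be the polynomials of Lemma~\ref{lem:pencil}. Choose $(\phi,\kappa)$ generically, so that $\Delta_1(-1)\ne0$. Then choose $(\psi,\rho)$ generically, so that $\Delta_2(-\mu)\neq0$ for each nonzero root $\mu$ of $\Delta_1$. Both polynomials have a simple zero at $0$.

By the generalized Schur decomposition, changes of basis in source and target make $T_\kappa$ and $T_{\kappa^*}$ simultaneously upper triangular, say with diagonals $(\alpha_i)$ and $(\alpha_i')$. As $\Delta_1\not\equiv0$, the ratios $\alpha_i/\alpha_i'$ are well defined in $\PP^1$, and the finite ones are the roots of $\Delta_1$. Exactly one ratio is $0$. Exactly one is $\infty$, because $\det(T_{\kappa^*}-zT_\kappa)=\Delta_1(z)$ by transposition. The same holds for $\rho$, with diagonals $(\beta_j)$ and $(\beta'_j)$.

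In the product bases $T_\lambda$ is triangular with diagonal entries $\alpha_i\beta_j'+\alpha_i'\beta_j$. Such an entry vanishes if and only if $\alpha_i/\alpha_i'=-\beta_j/\beta_j'$. By our choices, this happens only when both ratios are $0$ or both are $\infty$. So exactly two diagonal entries vanish.
\end{proof}

We can now answer our question for all rectangular windows in the plane. The case $p=q$ recovers the dimension and identifiability statements of \cite[Theorems 3.9 and 4.4]{AP} for $d=2$.

\begin{theorem}\label{thm:main}
Let $d=2$ and $p\in[0,q]$, and put $\ell=2p_1p_2+p_1+p_2+1$ and $M=(q_1+1)(q_2+1)$. Then
\[
\dim\MA_{q,p}=\min(\ell,M)-1 .
\]
For generic $\theta$, the set of filters with the same autocovariances as $\theta$ on $[-p,p]$
\begin{enumerate}
\item[(1)] equals $\{\pm\theta,\pm\tilde\theta\}$ if $\ell>M$;
\item[(2)] is finite and has at least eight elements if $\ell=M$;
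\item[(3)] has dimension $M-\ell$ if $\ell<M$.
\end{enumerate}
Statements (1)--(3) hold over both $\CC$ and $\RR$.
\end{theorem}

\begin{proof}
Suppose first that some $c_i\le0$, say $2p_1\le q_1$. For $\theta=x^{p_1}$, every coefficient $\lambda_t$ with $t_2\ge0$ appears in $T_\lambda\theta$. So $J_\theta$ is injective, and $\ell\le M$. If instead $c_1,c_2\ge1$, then Lemmas~\ref{lem:Z} and~\ref{lem:corank} verify the hypotheses of Lemma~\ref{lem:perturb}. In all cases the generic rank of the Jacobian is $\min(\ell,M)$, and (1) holds. The rank gives the dimension formula, statement (3) and the finiteness in (2), over both fields.

It remains to find a further solution when $\ell=M$. We use a degree argument from rigidity theory \cite{Hen,GHT} and work over $\RR$. The map $\Gamma_\Lambda:\RR^M\to\RR^M$ is proper, since $\gamma(0)=\sum a_k^2$. As $M\ge4$, the closed semialgebraic set $\Gamma_\Lambda(V^+)\cup\Gamma_\Lambda(V^-)$ has codimension at least two, so its complement $\Omega$ is connected. The four sign changes $u+v\mapsto\pm u\pm v$ act freely on $\Gamma_\Lambda^{-1}(\Omega)$. The quotient is a manifold with a proper smooth map to $\Omega$. This map has degree zero modulo $2$, because it misses all points with $\gamma(0)<0$.

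Since the Jacobian is generically invertible, a generic real $\theta$ is mapped to a regular value in $\Omega$. Its fiber thus consists of an even number of orbits, and so has at least eight points. These solutions are nondegenerate, so they persist under complex perturbations of $\theta$.
\end{proof}

\begin{example}
For an $m\times m$ filter and an $n\times n$ window with $n\le m$, we have $\ell=n^2+(n-1)^2$ and $M=m^2$. The window identifies the model if and only if
\[
n^2+(n-1)^2>m^2 .
\]
Table~\ref{tab} lists the smallest such $n$, which is asymptotic to $m/\sqrt2$. The borderline case (2) occurs exactly for the Pythagorean triples $(n-1,n,m)=(3,4,5),(20,21,29),\dots$
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$m$ & smallest $n$ & coefficients & visible autocovariances & all autocovariances\\
\hline
5 & 5 & 25 & 41 & 41\\
6 & 5 & 36 & 41 & 61\\
10 & 8 & 100 & 113 & 181\\
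20 & 15 & 400 & 421 & 761\\
100 & 72 & 10000 & 10225 & 19801\\
\hline
\end{tabular}
\caption{Smallest square windows that identify an $m\times m$ filter}\label{tab}
\end{table}

\begin{remark}
If $\ell\le M$, the model imposes no polynomial constraint on the visible autocovariances. Hence a window carries an algebraic constraint of the model if and only if it identifies the parameters.
\end{remark}

\section{Missing Lags and Additive Noise}

Example~\ref{ex:intro} shows that Theorem~\ref{thm:main} depends on which lags are missing. We now show that about $M/2$ lags may be lost wherever they lie, in any dimension $d>1$. More generally, the autocovariance function may be known only modulo a fixed subspace $U$. This is the situation when the field is observed with independent additive noise whose autocovariance is an unknown element of $U$.

\begin{theorem}\label{thm:noise}
Let $d>1$, and let $U\subseteq L_q^+$ be any subspace with $\dim U\le\lfloor M/2\rfloor-2$. For generic $\theta$, the only $\vartheta\in V$ with $\vartheta\vartheta^*-\theta\theta^*\in U$ are $\pm\theta$ and $\pm\tilde\theta$.
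\end{theorem}

\begin{proof}
We check the conditions of Lemma~\ref{lem:stress} for $\Lambda=U^\perp\subseteq L_q^+$. The squares of the elements of $V^+$ span a space of dimension at least $\dim V^+\ge\dim U+2$, and likewise for $V^-$. So generic $u^2$ and $v^2$ are independent modulo $x^qU$, which means that $\Gamma_\Lambda(u)$ and $\Gamma_\Lambda(v)$ are independent.

To compute the generic dimension of $\cN_\theta$, we treat the $a_k$ as indeterminates and extend scalars to the field $\CC(a)$. We regard $V$ as the space of sections of the very ample line bundle $\cO(q)$ on $X=(\PP^1)^d$. Let $D$ be the subscheme $\{u=v=0\}=\{\theta=\tilde\theta=0\}$ over $\CC(a)$. It is nonempty since $d>1$, and it avoids the $2^d$ fixed points of $x\mapsto x^{-1}$. At every other point $z\in X$, vanishing at $z$ and at $z^{-1}$ imposes two independent linear conditions on $\theta$. The pairs $(z,\theta)$ satisfying them form a vector bundle over an open subset of $X$, and $D$ is the generic fiber of its projection to $V$. Hence $D$ is integral of codimension two. The Koszul sequence
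\[
0\to\cO(-q)\to\cO^{2}\to\mathcal I_D(q)\to0
\]
and the vanishing of $H^1(X,\cO(-q))$ show that the elements of $V$ vanishing on $D$ are those of $\spn\{u,v\}$.

The space $\cN_\theta$ is invariant under reversal. If it is larger than $\spn\{u,v\}$, it therefore contains some $w\notin\spn\{u,v\}$ lying in $V^\sigma$ for a sign $\sigma$. For every $\eta\in V^\sigma$, the element $w\eta^*=\sigma x^{-q}w\eta$ of $L_q^+$ is orthogonal to all stresses. The orthogonal complement of $S_\theta$ in $L_q^+$ is $U+\{\xi\theta^*+\theta\xi^*:\xi\in V\}$. Thus
\[
wV^\sigma\subseteq x^qU+uV+vV.
\]
Restrict both sides to $D$. Since $D$ is integral and $w|_D\ne0$, the left side has dimension $\dim V^\sigma-1\ge\lfloor M/2\rfloor-1$. The right side has dimension at most $\dim U$, a contradiction.
\end{proof}

\begin{remark}
If all $q_i$ are even, the central coefficient $a_{q/2}$ occurs in only $\lfloor M/2\rfloor+1$ autocovariances. For such $q$, the bound in Theorem~\ref{thm:noise} cannot be raised by more than two.
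\end{remark}

\begin{example}
Take $U=\CC$, which models white measurement noise of unknown variance. For $d>1$ and $q\ne(1,1)$ we have $M\ge6$, so the noise variance is generically identifiable together with the filter. For $q=(1,1)$ this fails over $\CC$, because the quartic of \cite[Theorem 3.4]{AP} has degree two in $\gamma(0)$. For $d=1$ there is a continuum of solutions.
\end{example}

For cubes in $\ZZ^d$, Theorem~\ref{thm:noise} shows that a window of side $n$ identifies a filter of side $m$ whenever $(2m-1)^d-(2n-1)^d\le m^d-5$. So in every dimension $d>1$, a large filter is identified by a window that is smaller by a constant factor. We have not determined the exact threshold for $d>2$. The planar case suggests the following.

\begin{conjecture}
Theorem~\ref{thm:main} holds for all $d>1$, with $\ell=\frac12\big(\prod_i(2p_i+1)+1\big)$ and $M=\prod_i(q_i+1)$, provided that every $p_i$ is positive.
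\end{conjecture}

The last condition cannot be dropped. If $p_d=0$, the slices of the filter can be permuted without changing any visible autocovariance.

\section{Parameter Estimation}

Let $\gamma_\theta$ denote the vector of autocovariances of a real filter $\theta$ on $[-p,p]$. Given an estimate $\hat\gamma$ of this vector, a \emph{least squares estimator} $\hat\theta$ is a real filter minimizing $\|\gamma_{\hat\theta}-\hat\gamma\|$. A minimizer exists because $\gamma_\theta(0)=\|\theta\|^2$.

\begin{proposition}\label{prop:ls}
Let $d=2$ and $\ell>M$. For generic real $\theta$ there is a constant $C_\theta$ such that, for every $\hat\gamma$,
\[
\operatorname{dist}\big(\hat\theta,\{\pm\theta,\pm\tilde\theta\}\big)\le C_\theta\|\hat\gamma-\gamma_\theta\| .
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, the ratio $\operatorname{dist}(\vartheta,\{\pm\theta,\pm\tilde\theta\})/\|\gamma_\vartheta-\gamma_\theta\|$ is a continuous function of the real filter $\vartheta$ away from the four points. It is bounded near these points since the Jacobian is injective there. It is bounded at infinity since $\gamma_\vartheta(0)=\|\vartheta\|^2$. The claim now follows from $\|\gamma_{\hat\theta}-\gamma_\theta\|\le2\|\hat\gamma-\gamma_\theta\|$.
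\end{proof}

Suppose that we observe $r$ independent copies of the window and that the field has finite fourth moments. Taking for $\hat\gamma$ the empirical autocovariances, Proposition~\ref{prop:ls} recovers a generic filter, up to sign and reversal, at the rate $r^{-1/2}$. The same rate then holds for every autocovariance, including those at lags longer than the window.

\end{document}
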